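# BEST CONSTANTS FOR STANDARDIZED MULTIVARIATE EMPIRICAL PROCESSES WITH AN $L^r$ DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruymgaart and Wellner showed that the squared standardized empirical process, over quadrants or rectangles of probability at least $(\varepsilon\log n)/n$, is almost surely $O(\log n)$. For $d\ge2$ we find the best constant for the distributions on $[0,1]^d$ with a density in $L^r$, $1<r\le\infty$, with or without an integrability condition on the reciprocal of the density. The constant is an explicit function of $\varepsilon$ and one exponent. For the class of all bounded densities the exponent for quadrants is $d/4$ if $d$ is even and $d/4-1/12$ if $d$ is odd; for rectangles it is $d/2$. We construct distributions attaining the constants. The matching upper bounds come from an entropy inequality for the binary digits of the corner of a quadrant.

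*AMS subject classifications:* Primary 60F15; Secondary 62G30, 94A17.

*Key words and phrases:* standardized empirical process, law of the logarithm, local covering numbers, extremal densities.

## 1. INTRODUCTION AND AN ENTROPY INEQUALITY

Consider independent observations in $I^d=[0,1]^d$, $d\ge2$, with common d.f. $F$ and density $f$. We write $F\{S\}$ for the probability of a set $S$, $|S|$ for its volume, and $U_n=n^{1/2}(\hat F_n-F)$ for the empirical process. Let $\mathcal R$ be the class of rectangles $\prod(a_j,b_j]\subset I^d$ and $\mathcal Q$ the subclass of quadrants $(0,t]=\prod(0,t_j]$. For either class $\mathcal S$ and fixed $\varepsilon>0$ put

$$T_n(\mathcal S)=\sup\Big\{\frac{U_n\{S\}^2}{F\{S\}\log n}:\ S\in\mathcal S,\ F\{S\}\ge p_n\Big\},\qquad p_n=\frac{\varepsilon\log n}{n}.\tag{1.1}$$

Ruymgaart & Wellner (1984, Theorems 3.1 and 3.5) proved that $\limsup T_n(\mathcal S)\le C$ a.s., for an unspecified $C$ and without needing a density. Their results on weights near the boundary use a further condition, their (3.18), that $f$ be bounded away from $0$ and $\infty$. We determine how far $C$ can be lowered when only part of that condition is kept.

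For $1<r\le\infty$ and $0\le s\le\infty$, let $\mathcal F(r,s)$ consist of the d.f.'s with $f\in L^r(I^d)$ and $1/f\in L^s(I^d)$. The second requirement is void for $s=0$, and the two-sided condition is the case $r=s=\infty$. Uniform marginals are not assumed. Set

$$\theta=\frac1r,\qquad \tau=\frac{s}{1+s},\qquad \rho=1-\tau(1-\theta),\tag{1.2}$$

with $\tau=1$ for $s=\infty$, and define

$$\kappa_d=\begin{cases}\dfrac{d}{2(2-\theta)},& d\text{ even},\\[3mm] \dfrac{d-3}{2(2-\theta)}+\dfrac{2}{3-\theta},& d\text{ odd}.\end{cases}\tag{1.3}$$

Let $h(x)=(1+x)\log(1+x)-x=\frac12x^2\psi(x)$. The function $\psi$ is decreasing, $\psi(0)=1$, and $x\psi(x)\to\infty$ as $x\to\infty$. For $\gamma\ge0$ let $C(\gamma,\varepsilon)$ be the unique solution $C\ge0$ of

$$\tfrac12C\,\psi\big((C/\varepsilon)^{1/2}\big)=\gamma.\tag{1.4}$$

Equivalently, $C=\varepsilon x^2$ where $\varepsilon h(x)=\gamma$. We shall prove that the largest almost sure values of $\limsup T_n(\mathcal Q)$ and $\limsup T_n(\mathcal R)$, as $F$ ranges over $\mathcal F(r,s)$, are respectively

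$$C(\rho\kappa_d,\varepsilon)\qquad\text{and}\qquad C(\max(1,\rho\kappa_{2d}),\varepsilon).\tag{1.5}$$

For bounded densities ($r=\infty$, $s=0$) the exponents for quadrants in dimensions $2,3,4,5,6,7$ are thus $\frac12,\frac23,1,\frac76,\frac32,\frac53$. They are attained by uniform distributions on finite unions of polytopes. Section 2 contains the covering bounds and the extremal densities, and Section 3 deduces (1.5).

Precise strong laws are available for the uniform distribution and for regular densities; see Mason, Shorack & Wellner (1983), Stute (1984), Einmahl & Mason (1985) and Einmahl (1987). Alexander (1987) and Giné & Koltchinskii (2006) treat general Vapnik–Chervonenkis classes by means of a capacity function. Walther (2010) bounds the local covering numbers of planar rectangles for independent or weakly dependent marginals.

For arbitrary point sets, the number of maximal empty quadrants is governed by the exponent $\lfloor d/2\rfloor$; see Kaplan, Rubin, Sharir & Verbin (2008). Such counts yield local covering bounds through the shallow packing lemma (Mustafa (2016)). These bounds make no use of a density. Our exponent $\kappa_d$ is strictly smaller than $\lfloor d/2\rfloor$ and tends to it as $r\downarrow1$. We know of no earlier determination of (1.3).

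We now turn to the inequality behind the upper bounds. Let $(b_{ji})$ be a $d\times d$ matrix of positive integers with $b_{ji}\le b_{ii}$ for all $i,j$. A *position* is a pair $e=(i,l)$ with $1\le l\le b_{ii}$, and $i$ is its *owner*. Put

$$O_j=\{(j,l):l\le b_{jj}\},\qquad B_j=\{(i,l):l\le b_{ji}\}\supset O_j.\tag{1.6}$$

We call $j$ a *holder* of $e$ if $e\in B_j$. Suppose that each position carries a random bit, with arbitrary dependence between the bits. For a set $B$ of positions, $H(B)$ denotes the Shannon entropy, to base 2, of its bits, and $H$ denotes the entropy of all the bits.

We use Shearer's inequality (Chung, Graham, Frankl & Shearer (1986)) in the following form: if every element of $W$ lies in at least two of the sets $B_j$, $j\in J$, then $2H(W)\le\sum_{j\in J}H(B_j)$. Odd dimensions also require a special random ordering.

**LEMMA 1.1.** *For $d\ge3$ there is a random ordering of $\{1,\dots,d\}$, inducing the uniform ordering on $\{2,\dots,d\}$, with the following property. Let $K\subset\{2,\dots,d\}$ have $k\ge1$ elements and let $i\in K\cup\{1\}$. Assume that $2\in K$ if $i=1$, and that $3\in K$ if $i=2$. Then*

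$$P(i\text{ comes first in }K\cup\{1\})\ge\frac{2}{3k}.\tag{1.7}$$

PROOF. Order $2,\dots,d$ uniformly, and insert $1$ by one of two rules, chosen independently.

- Rule A, with probability $\frac13$: put $1$ immediately before the earlier of $2$ and $3$.
- Rule B, with probability $\frac23$: put $1$ immediately before $2$ if $3$ precedes $2$, and last otherwise.

Let $p_A$ and $p_B$ be the probabilities of the event in (1.7) under the two rules. We must show that $p_A+2p_B\ge2/k$.

If $i=1$ and $3\in K$, then $p_A=2/k$. If $i=1$ and $3\notin K$, then $p_A=2/(k+1)$ and $p_B=1/(k(k+1))$, so that $p_A+2p_B=2/k$.

Now let $i\ne1$. Rule B puts $1$ before $i$ exactly when $3\prec2\preceq i$. If $K$ meets $\{2,3\}$, this is incompatible with $i$ being first in $K$; here we use that $3\in K$ when $i=2$. Hence $p_B=1/k$ in that case. If $K$ misses $\{2,3\}$, then

$$p_A=\frac1{k+2},\qquad p_B=\frac1k-\frac1{k(k+1)(k+2)},$$

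and the claim follows from $k(k+1)\ge2$. Q.E.D.

**THEOREM 1.1:** *entropy inequality. Let $d\ge2$ and $0\le\theta<1$. Suppose that for every $j$*

$$H(O_j\mid B_j\setminus O_j)\le u,\qquad \theta H(B_j)+(1-\theta)\,\#B_j\le\Lambda.\tag{1.8}$$

*Then $H\le\kappa_d\Lambda+du$.*

PROOF. Write $H'=H-du$. Given an ordering of $\{1,\dots,d\}$, call a position *charged* if its first holder is not its owner. Reveal the sets $B_j$ in this order. At step $j$ the new positions of $B_j\setminus O_j$ are charged and contribute at most one bit each. After them $O_j$ contributes at most $u$. Thus, if the ordering is random and $c(e)$ is the probability that $e$ is charged, the chain rule gives

$$H'\le\sum_ec(e),\qquad H'\le H(B_1)+\sum_{e\notin B_1}c(e).\tag{1.9}$$

For the second bound we run the same argument conditionally on the bits of $B_1$.

*Even $d$.* Use the uniform ordering. A position with $k$ holders has $c(e)=1-1/k\le k/4$, so that

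$$4H'\le\sum_j\#B_j.$$

Let $W$ be the set of positions with at least two holders. It contains every $B_j\setminus O_j$, and hence $H'\le H(W)$. Shearer's inequality gives

$$2H'\le\sum_jH(B_j).$$

Adding these bounds with weights $1-\theta$ and $\theta$, we obtain $2(2-\theta)H'\le d\Lambda$, as required.

*Odd $d$.* For each $i$ choose $\pi(i)\ne i$ maximizing $b_{ji}$ over $j\ne i$. A position owned by $i$ that has any other holder is then held by $\pi(i)$. Since $d$ is odd and $\pi$ has no fixed point, $\pi$ is not an involution. We may therefore relabel so that $\pi(1)=2$ and $\pi(2)=3$. We claim that

$$2H'\le\sum_{j\ne1}H(B_j),\tag{1.10}$$

$$4H'\le\sum_{j\ne1}\#B_j+\tfrac23\,\#B_1,\tag{1.11}$$

$$4H'\le\sum_{j\ne1}\#B_j+H(B_1).\tag{1.12}$$

Let $k(e)$ be the number of holders of $e$ other than $1$, and let $W=\{e:k(e)\ge2\}$. To prove (1.10), reveal $W$, then $O_3,\dots,O_d$, then $O_1$, and finally $O_2$. Each $B_j\setminus O_j$ is known by the time $O_j$ is revealed:

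- For $j\ge3$, a position of $B_j$ with owner $i\ne j$ is held by $j$ and $i$, and also by $2$ if $i=1$. It therefore lies in $W$.
- For $j=1$, only the positions owned by $2$ need checking. They are held by $2$ and $3$, and so lie in $W$.
- For $j=2$, all the other $O_i$ have been revealed.

Hence $H'\le H(W)$, and Shearer's inequality gives (1.10).

For the other two claims use the ordering of Lemma 1.1, and write $k=k(e)$. If $e\notin B_1$, then $4c(e)\le k$ as before. If $e\in B_1$, then either $k=0$ and $c(e)=0$, or the lemma applies and $c(e)\le1-2/(3k)$. Since $(3k-4)(k-2)\ge0$ and $(k-1)(k-2)\ge0$ for integers $k$, it follows that

$$4c(e)\le k+\tfrac23,\qquad 3c(e)\le k\qquad(e\in B_1).$$

Moreover $\sum_ek(e)=\sum_{j\ne1}\#B_j$. Four times the first bound in (1.9) now gives (1.11). Three times the first bound plus the second gives (1.12).

Finally add (1.10), (1.11) and (1.12) with the respective weights

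$$\theta,\qquad\frac{3(1-\theta)^2}{3-\theta},\qquad\frac{2\theta(1-\theta)}{3-\theta}.$$

The last two weights sum to $1-\theta$. The terms involving $B_1$ combine to $2(1-\theta)/(3-\theta)$ times $\theta H(B_1)+(1-\theta)\#B_1$. By (1.8),

$$2(2-\theta)H'\le\Big(d-1+\frac{2(1-\theta)}{3-\theta}\Big)\Lambda=2(2-\theta)\kappa_d\Lambda.$$

Q.E.D.

**REMARK 1.1:** *related arguments.* The first condition in (1.8) resembles the conditions in guessing games (Riis (2007)) and in distributed storage (Dimakis et al. (2010)), where bounds like the first one in (1.9) are standard. Averaging over a uniform ordering is familiar from the Caro–Wei bound; see Alon & Spencer (2016).

## 2. LOCAL COVERING NUMBERS AND EXTREMAL DENSITIES

Given a finite measure $F$ and a class $\mathcal S$, let $N(p,\delta)$ be the least number of parts into which $\{S\in\mathcal S:F\{S\}\le p\}$ can be divided so that $F\{S\triangle S'\}\le\delta$ within each part.

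**THEOREM 2.1:** *covering the small quadrants. Let $d\ge2$ and $1<r\le\infty$. Let $F$ be a finite measure on $I^d$ with a density satisfying $\|f\|_r\le m$. For the class $\mathcal Q$ and $0<\delta\le\min(p,m)$,*

$$N(p,\delta)\le C_1\Big(\log\frac{2m}{\delta}\Big)^{C_2}\Big(\frac p\delta\Big)^d\Big(\frac m\delta\Big)^{\kappa_d},\tag{2.1}$$

*where $C_1$ and $C_2$ depend only on $d$ and $r$.*

PROOF. By Hölder's inequality, every Borel set $A$ satisfies

$$F\{A\}\le m|A|^{1-\theta}.\tag{2.2}$$

Let $L$ be the least positive integer with $dm2^{-L(1-\theta)}\le\delta/4$, and put $\delta'=\delta/(4L^d)$. Call a dyadic box *heavy* if its mass is at least $\delta'$.

For $t\in I^d$ let $t_i^{(l)}$ be the number formed by the first $l$ binary digits of $t_i$, with $1=0.11\ldots$ and $t_i^{(0)}=0$. The nonempty sets

$$\prod_{i=1}^d\big(t_i^{(l_i-1)},\,t_i^{(l_i)}\big],\qquad 1\le l_i\le L,\tag{2.3}$$

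will be called the boxes of $t$, and $(l_1,\dots,l_d)$ the *level* of the box. They are dyadic boxes with sides $2^{-l_i}$, and they partition $\prod(0,t_i^{(L)}]$.

Let $A(t)$ be the union of the heavy boxes of $t$. The rest of $(0,t]$ is covered by $d$ slabs of width $2^{-L}$ and at most $L^d$ boxes that are not heavy. Its mass is therefore at most $\delta/2$. So it suffices to count the distinct sets $A(t)$ with $F(t)\le p$.

Suppose that $A(t)\ne\emptyset$. For each $j$ select a heavy box of $t$ for which $l_j$ is as large as possible, and denote its level by $(b_{j1},\dots,b_{jd})$. Then $b_{ji}\le b_{ii}$. Call this matrix the *type* of $t$. The *word* of $t$ is the array having the $l$-th digit of $t_i$ in position $(i,l)$, for $l\le b_{ii}$. Every heavy box of $t$ has $l_i\le b_{ii}$ for all $i$, so the type and the word determine $A(t)$.

Fix a type, and choose a word uniformly among those arising from points $t$ of this type with $F(t)\le p$. Its entropy $H$ is the logarithm of the number of such words. Its bits in $B_j$ determine, and are determined by, the $j$-th selected box. We verify (1.8).

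The bits in $B_j\setminus O_j$ fix all sides of that box except the $j$-th. They thus confine it to a column of dyadic boxes of the same level. All boxes below it in the column lie in $(0,t]$, so it is one of the lowest $p/\delta'$ heavy boxes of the column. The first condition therefore holds with $u=\log_2(p/\delta')$.

A box of this level has volume $2^{-\#B_j}$. If there are $\nu$ heavy ones in all, (2.2) applied to their union gives

$$\nu\delta'\le m\big(\nu2^{-\#B_j}\big)^{1-\theta}.$$

Since $H(B_j)\le\log_2\nu$, the second condition holds with $\Lambda=\log_2(m/\delta')$.

There are at most $L^{d^2}$ types, so Theorem 1.1 yields

$$N(p,\delta)\le1+L^{d^2}(p/\delta')^d(m/\delta')^{\kappa_d}.$$

As $L=O(\log(2m/\delta))$, this proves (2.1). Q.E.D.

We say that $\mathcal S$ has *index at most* $\gamma$ under $F$ if, for every $\eta\in(0,1)$,

$$\sup_{0<p\le1}p^{\gamma+\eta}N(p,\eta p)<\infty.\tag{2.4}$$

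Ruymgaart & Wellner (1984, Section 3.B) represent rectangles as quadrants in dimension $2d$. Their representation produces a singular distribution. In the next proof we use a local, randomized version that preserves the $L^r$ bound.

**COROLLARY 2.1.** *Let $d\ge2$, $1<r\le\infty$, $0\le s\le\infty$ and $F\in\mathcal F(r,s)$. Then $\mathcal Q$ has index at most $\rho\kappa_d$, and $\mathcal R$ has index at most $\max(1,\rho\kappa_{2d})$.*

PROOF. Put $\delta=\eta p$ and extend $f$ by zero outside $I^d$. Constants $M$ may depend on $F,d,r,s,\eta$, but not on $p$.

The sets of mass at most $\delta/2$ form one part. By (2.2), each remaining set $S$ has all sides at least $(\delta/(2\|f\|_r))^{1/(1-\theta)}$. Define its *shape* $(k_1,\dots,k_d)$ by requiring the $j$-th side length to lie in $(2^{-k_j-1},2^{-k_j}]$. At most $M\log^d(2/p)$ shapes occur.

Assign to $S$ a *window* $V\supset S$. For the class $\mathcal Q$ take $V=\prod[0,2^{-k_j}]$. For the class $\mathcal R$ choose $c\in S$ with $c_j\in2^{-k_j-1}\mathbb Z$, and take $V=\prod[c_j-2^{-k_j},c_j+2^{-k_j}]$. In both cases $|V|\le4^d|S|$. Put

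$$m_V=|V|^{1-\theta}\|f1_V\|_r\ge F\{V\}>\delta/2.$$

Let $\mu$ be the finite measure on $I^d$ with density $1+f+f^r+f^{-s}$. The third term is omitted if $r=\infty$, and the fourth if $s\in\{0,\infty\}$. Then $\|f1_V\|_r\le M\mu(V)^\theta$. Hölder's inequality gives $|S|\le MF\{S\}^\tau\mu(S)^{1-\tau}$. Since $F\{S\}\le p$, we conclude that

$$m_V/p\le M(\mu(V)/p)^\rho.\tag{2.5}$$

For the class $\mathcal Q$, map $V$ linearly onto $I^d$. The restriction of $F$ to $V$ goes to a measure whose density has norm $m_V$. Apply Theorem 2.1 with $m=2m_V$. There is one window for each shape and $\mu$ is finite, so (2.5) gives the first assertion.

For the class $\mathcal R$, map $V$ affinely onto $[-1,1]^d$, so that $c$ goes to the origin. To a point $x$ of this cube attach an independent uniform point $z\in I^d$, and define $y\in[-1,1]^{2d}$ by

$$(y_{2j-1},y_{2j})=\begin{cases}(x_j,-z_j),&x_j>0,\\(-z_j,-x_j),&x_j\le0.\end{cases}$$

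Apart from null sets, the map $(x,z)\mapsto y$ is injective and preserves volume. For $a_j,b_j\ge0$ we have $x\in\prod[-a_j,b_j]$ exactly when $y\le(b_1,a_1,\dots,b_d,a_d)$. After rescaling to $I^{2d}$, the rectangles with window $V$ thus become quadrants, under a density of norm at most $4^dm_V$. Their masses and the masses of their symmetric differences are unchanged.

By Theorem 2.1 and (2.5), these rectangles need at most

$$M\log^M(2/p)\,(\mu(V)/p)^{\rho\kappa_{2d}}$$

parts. Since $\mu(V)\ge\eta p/2$, we may raise the exponent to $\gamma=\max(1,\rho\kappa_{2d})$ at the cost of a constant. No point lies in more than $5^d$ windows of one shape, so $\sum_V\mu(V)^\gamma\le M$ for each shape. Summing over the shapes gives the second assertion. Q.E.D.

The following densities are thickened versions of the antidiagonal example of Ruymgaart & Wellner (1984, Section 3.A), placed in separate groups of coordinates. Staircases in separate coordinate pairs are known from the lower bounds for finite point sets; see Kaplan et al. (2008). Here odd dimensions also need one group of three coordinates.

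**THEOREM 2.2:** *extremal densities. Let $d\ge2$ and $1<r\le\infty$, and let $(\mathcal S,\kappa)$ be $(\mathcal Q,\kappa_d)$ or $(\mathcal R,\kappa_{2d})$. There are a d.f. $G$ with density $g\in L^r(I^d)$, vanishing on $[0,\frac12]^d$, and positive numbers $\gamma_1,\dots,\gamma_k$ with sum $\kappa$, with the following property. For all sufficiently small $w_1,\dots,w_k>0$ there are families of sets $\mathcal E_1,\dots,\mathcal E_k$ such that:*

*(i) all these sets are pairwise disjoint, $G\{E\}=w_l$ for $E\in\mathcal E_l$, and $\#\mathcal E_l=w_l^{-\gamma_l+o(1)}$ as $w_l\downarrow0$;*

*(ii) every union $E_1\cup\dots\cup E_k$ with $E_l\in\mathcal E_l$ is contained in some $S\in\mathcal S$ with $S\subset[0,0.95]^d$ and $G\{S\}=w_1+\dots+w_k$.*

*For $r=\infty$, $G$ is the uniform distribution on a finite union of convex polytopes.*

PROOF. Let $\varphi(x)=(x\log^2(4/x))^{-\theta}$ for $0<x\le2$, and $\varphi(x)=0$ for $x\le0$. For $b\in\{2,3\}$ put

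$$\varphi_b(y)=\varphi(y_1+\dots+y_b-1),\qquad y\in(0,1)^b,$$

and $\varphi_b=0$ elsewhere. Then $\varphi_b\in L^r$.

For $0<a\le\frac1{20}$, consider the points $t$ with $t_1,\dots,t_{b-1}\in a\mathbb Z\cap[\frac14,\frac13]$ and $t_1+\dots+t_b=1+a$. They lie in $[\frac14,\frac45]^b$. The sets $\{y\le t:\varphi_b(y)>0\}$ are simplices contained in $\prod(t_i-a,t_i]$, so they are disjoint. Each has mass

$$w=\int_0^a\varphi(x)\frac{(a-x)^{b-1}}{(b-1)!}\,dx=a^{b-\theta+o(1)}.$$

Every sufficiently small $w$ occurs, and the number of simplices is

$$a^{-(b-1)+o(1)}=w^{-(b-1)/(b-\theta)+o(1)}=w^{-\kappa_b+o(1)}.\tag{2.6}$$

*Quadrants.* Divide $\{1,\dots,d\}$ into pairs, with one triple if $d$ is odd. On $[-1,1]^d$ take the sum over these groups $J$ of the functions

$$\varphi_{\#J}\big((x_i)_{i\in J}\big)\prod_{i\notin J}1_{(-1,0)}(x_i).\tag{2.7}$$

The terms are positive on disjoint sets. For $t\ge0$, the quadrant $\{x\le t\}$ meets the set belonging to $J$ in a cylinder that depends only on $(t_i)_{i\in J}$. We may therefore choose one of the simplices in (2.6) independently for each group, and a single quadrant cuts out exactly the chosen cylinders. The exponents add up to $\kappa_d$.

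*Rectangles.* On $[-2,2]^d$ take the sum over $j=1,\dots,d$, with indices modulo $d$, of

$$\varphi_2(x_j-1,\,-x_{j+1}-1)\prod_{i\ne j,j+1}1_{(-1,1)}(x_i).\tag{2.8}$$

Again the terms are positive on disjoint sets. For $a_i,b_i\ge0$, the rectangle $\prod(-1-a_i,1+b_i]$ meets the $j$-th set in a cylinder that depends only on $(b_j,a_{j+1})$. These $d$ pairs can be chosen independently, and the exponents add up to $d\kappa_2=\kappa_{2d}$.

In both cases map the cube affinely onto $I^d$ and normalize the density. Constant factors in the masses do not affect (2.6). The bound $t_i\le\frac45$ gives $S\subset[0,0.95]^d$. The remaining assertions can be read off from (2.7) and (2.8). Q.E.D.

**REMARK 2.1:** *sharpness of Theorem 2.1.* Taking all $w_l=p/k$ gives $p^{-\kappa_d+o(1)}$ quadrants of mass $p$ at mutual distances at least $2p/k$. Thus the exponent $\kappa_d$ in (2.1) cannot be lowered.

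## 3. APPLICATIONS TO THE STRONG LAWS

*A. From exponents to constants.* In the next two lemmas $\mathcal S$ is $\mathcal Q$ or $\mathcal R$, $F$ has a density, and $\varepsilon>0$ is fixed. The arguments are of the usual Erdős–Rényi type.

**LEMMA 3.1.** *If $\mathcal S$ has index at most $\gamma\ge0$ under $F$, then $\limsup T_n(\mathcal S)\le C(\gamma,\varepsilon)$ a.s.*

PROOF. Write $D_n=n^{1/2}U_n$. The bound of Bennett (1962), combined with Doob's inequality for $\exp(\pm\lambda D_n\{A\})$, states that

$$P\Big(\max_{n\le m}|D_n\{A\}|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2mv}\,\psi\Big(\frac y{mv}\Big)\Big)\quad\text{if }F\{A\}\le v.\tag{3.1}$$

Fix $c>C(\gamma,\varepsilon)^{1/2}$ and $a>0$. For all sufficiently small $\eta>0$,

$$\frac{c^2}2\psi\Big(\frac c{\sqrt\varepsilon}\Big)\ge\gamma+2\eta,\qquad\frac{a^2}{4\eta}\psi\Big(\frac a{2\eta\sqrt\varepsilon}\Big)\ge4d+1.\tag{3.2}$$

Let $m$ run through the integers $\lfloor(1+\eta)^k\rfloor$. For each large $m$, let $p$ run through the $O(\log m)$ numbers $(1+\eta)^{-l}$ in $[p_m,1]$. Put $\sigma=(mp\log m)^{1/2}$.

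Choose a representative $S'$ from each of the $N(p,\eta p)=O(m^{\gamma+\eta})$ parts. By (3.1), (3.2) and the monotonicity of $\psi$,

$$P\Big(\max_{n\le m}|D_n\{S'\}|\ge c\sigma\Big)\le2m^{-\gamma-2\eta}.\tag{3.3}$$

Next divide each axis into $m$ intervals of marginal probability $1/m$. There are $O(m^{4d})$ differences of two rectangles of this grid. For each such set $A$ with $F\{A\}\le2\eta p$, we obtain in the same way

$$P\Big(\max_{n\le m}|D_n\{A\}|\ge a\sigma\Big)\le2m^{-4d-1}.\tag{3.4}$$

The probabilities in (3.3) and (3.4) have a finite sum over all the sets, all $p$ and all $m$. Hence, almost surely, none of these events occurs for large $m$.

Let $F\{S\}\le p$, and let $S'$ be the representative of $S$. Each of $S\setminus S'$ and $S'\setminus S$ lies between two differences of grid rectangles whose masses differ by at most $4d/m$. For large $m$ these masses are at most $2\eta p$. Consequently

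$$\max_{n\le m}|D_n\{S\}|\le(c+2a)\sigma+8d.$$

Given $n$ and $S$ with $F\{S\}\ge p_n$, take the least admissible $m\ge n$ and the least admissible $p\ge F\{S\}$. Then $\sigma^2\le((1+\eta)^2+o(1))\,nF\{S\}\log n$. Therefore $\limsup T_n(\mathcal S)\le(1+\eta)^2(c+2a)^2$ a.s. Let $\eta\downarrow0$, and then $a\downarrow0$ and $c^2\downarrow C(\gamma,\varepsilon)$. Q.E.D.

**LEMMA 3.2.** *Let $\gamma_1,\dots,\gamma_k>0$ have sum $\gamma$, and let $\mathbb M\subset\mathbb N$ be infinite. Suppose that for all large $n\in\mathbb M$ there are families $\mathcal E_1,\dots,\mathcal E_k$ of sets, all pairwise disjoint, with*

$$\#\mathcal E_l\ge n^{\gamma_l-o(1)},\qquad F\{E\}=\gamma_lp_n/\gamma\quad(E\in\mathcal E_l).$$

*Suppose also that every union of one set from each family lies in some $S\in\mathcal S$ with $F\{S\}\le(1+o(1))p_n$, uniformly. Then $\liminf_{n\in\mathbb M}T_n(\mathcal S)\ge C(\gamma,\varepsilon)$ a.s.*

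PROOF. Fix $x>0$ with $\varepsilon h(x)<\gamma$. The number of observations in $E\in\mathcal E_l$ is binomial with mean $\lambda_l=(\gamma_l/\gamma)\varepsilon\log n$. By Stirling's formula, it is at least $(1+x)\lambda_l$ with probability at least $n^{-\gamma_l\varepsilon h(x)/\gamma-o(1)}$.

Multinomial counts $Z_i$ satisfy $P(Z_i\le z_i\text{ for all }i)\le\prod P(Z_i\le z_i)$ (Mallows (1968)). The probability that no member of $\mathcal E_l$ reaches $(1+x)\lambda_l$ is therefore at most $\exp(-n^\beta)$, for some $\beta>0$ and all large $n\in\mathbb M$.

By the Borel–Cantelli lemma, almost surely every family has such a member for all large $n\in\mathbb M$. The corresponding set $S$ contains at least $(1+x)np_n$ observations, and $p_n\le F\{S\}\le(1+o(1))p_n$. Thus $T_n(\mathcal S)\ge\varepsilon x^2-o(1)$. Now let $\varepsilon h(x)\uparrow\gamma$. Q.E.D.

*B. Processes indexed by points.*

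**THEOREM 3.1:** *best constant for quadrants. Let $d\ge2$, $1<r\le\infty$ and $0\le s\le\infty$. For every $F\in\mathcal F(r,s)$ and $\varepsilon>0$,*

$$\limsup_{n\to\infty}T_n(\mathcal Q)\le C(\rho\kappa_d,\varepsilon)\quad\text{a.s.}\tag{3.5}$$

*There is an $F\in\mathcal F(r,s)$ for which equality holds for every $\varepsilon>0$. If $s=0$ or $r=\infty$, it can be chosen with uniform marginals. If $s=0$, it can in addition be chosen so that $T_n(\mathcal Q)$ converges a.s.*

PROOF. The bound (3.5) follows from Corollary 2.1 and Lemma 3.1. If $\rho=0$, the uniform distribution gives equality. Assume that $\rho>0$, and take $g$, $\kappa$ and $\gamma_l$ from Theorem 2.2.

*The case $s=0$.* For $F=G$, Lemma 3.2 applies with $\mathbb M=\mathbb N$ and $w_l=\gamma_lp_n/\kappa$. Thus $T_n$ converges a.s. to the constant in (3.5).

To obtain uniform marginals, let $f$ be the average of $g$ and the uniform density on $I^d\setminus[0,0.95]^d$. The same argument applies with $w_l$ doubled. The marginal densities $f_j$ are now bounded away from zero. Transforming each coordinate by its marginal d.f. leaves $T_n$ unchanged. The new density is $f/\prod f_j$, evaluated at the inverse image. It is bounded if $r=\infty$, and otherwise its $r$-th power has integral $\int f^r\prod f_j^{1-r}<\infty$.

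*The case $s>0$.* We superpose shrinking copies of $g$. For an increasing sequence of integers $n_i$ put

$$v_i=\frac{n_i^{-\tau}}{\log n_i},\qquad\alpha_i=\frac{v_i^{1-\theta}}{\log n_i},\qquad V_i=[0,v_i^{1/d}]^d.$$

With $v_0=1$, let the sequence grow so fast that

$$\sum_i\frac1{\log n_i}<\infty,\qquad v_i\le2^{-d}v_{i-1},\qquad\sum_{j>i}\alpha_j\le\frac1{n_i}.\tag{3.6}$$

Let $g_i$ be the probability density obtained by rescaling $g$ to $V_i$. Let $\beta=1$ outside $V_1$, and $\beta=n_i^{\tau-1}$ on $V_i\setminus V_{i+1}$. Define

$$f=Z^{-1}\Big(\beta+\sum_i\alpha_ig_i\Big),\tag{3.7}$$

where $Z$ is the normalizing constant.

Since $\beta\le1$ and $\|\alpha_ig_i\|_r=\|g\|_r/\log n_i$, we have $f\in L^r$. If $s=\infty$, then $\beta=1$. If $s<\infty$, then $s(1-\tau)=\tau$, and so

$$\int\beta^{-s}\le1+\sum_iv_in_i^\tau<\infty.$$

Hence $F\in\mathcal F(r,s)$.

The densities $g_j$ with $j<i$ vanish on $V_i$. By (3.6), the function $\beta$ and the terms with $j>i$ together give $V_i$ mass $O(1/n_i)=o(p_{n_i})$. For $n=n_i$, apply Theorem 2.2 inside $V_i$ with

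$$w_l=\frac{Z\gamma_lp_n}{\kappa\alpha_i}=n^{-\rho+o(1)}.$$

The resulting families satisfy the conditions of Lemma 3.2, with exponents $\rho\gamma_l$ and $\mathbb M=\{n_i\}$. This gives equality in (3.5).

If $r=\infty$, the marginal densities of (3.7) are bounded away from both $0$ and $\infty$. The transformation to uniform marginals then preserves membership of $\mathcal F(\infty,s)$. Q.E.D.

**REMARK 3.1:** *the order $\log n$.* We have $\rho=0$ only for $r=s=\infty$. If either half of the two-sided condition on $f$ is replaced by an integrability condition of finite order, however high, the factor $\log n$ in Theorem 3.1 of Ruymgaart & Wellner (1984) cannot be replaced by one of smaller order.

*C. Processes indexed by rectangles.*

**THEOREM 3.2:** *best constant for rectangles. Let $d\ge2$, $1<r\le\infty$ and $0\le s\le\infty$. For every $F\in\mathcal F(r,s)$ and $\varepsilon>0$,*

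$$\limsup_{n\to\infty}T_n(\mathcal R)\le C\Big(\max\Big(1,\frac{\rho d}{2-\theta}\Big),\varepsilon\Big)\quad\text{a.s.}\tag{3.8}$$

*There is an $F\in\mathcal F(r,s)$ for which equality holds for every $\varepsilon>0$. If $s=0$ or $r=\infty$, it can be chosen with uniform marginals. If $s=0$, it can in addition be chosen so that $T_n(\mathcal R)$ converges a.s.*

PROOF. Since $\kappa_{2d}=d/(2-\theta)$, the bound follows from Corollary 2.1 and Lemma 3.1.

If $\rho\kappa_{2d}\le1$, take the uniform distribution. Apply Lemma 3.2 with $\mathbb M=\mathbb N$, $k=1$ and $\lfloor1/p_n\rfloor$ disjoint slabs of mass $p_n$.

If $\rho\kappa_{2d}>1$, repeat the constructions in the proof of Theorem 3.1 with the density (2.8). They use only the properties stated in Theorem 2.2. Q.E.D.

**REMARK 3.2:** *when the uniform constant persists.* For the uniform distribution, Lemmas 3.1 and 3.2 give $T_n(\mathcal R)\to C(1,\varepsilon)$ a.s. By Theorem 3.2, this constant is an upper bound throughout $\mathcal F(r,s)$ exactly when $\rho d\le2-\theta$. For $r=\infty$ this reads $d\le2(1+s)$. Boundedness of the density alone therefore suffices in the plane and in no higher dimension. For $s=\infty$ the condition reads $r\ge(d+1)/2$.

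**REMARK 3.3:** *marginals.* When $r<\infty$ and $s>0$, the extremal densities (3.7) do not have uniform marginals. We have not determined whether that additional restriction lowers the constants in this range.
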